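# A trade-off between storage and matrix-vector products for computing many separated eigenpairs of symmetric problems

Claude

*Autonomous unpublished manuscript*

## Abstract

This report determines, up to logarithmic factors, how many matrix-vector products a randomized preconditioned eigensolver with $s$ words of storage needs for the $k$ leftmost eigenvectors of a real symmetric matrix of order $n$. We assume that the wanted eigenvalues lie in $[1,2]$ and are separated as in Weyl's law, that the preconditioned matrix has condition number at most $\kappa$, and that the tolerance is a fixed small power of $n$. For $\kappa\ge10$, $k\le n/6$, $k\sqrt\kappa\le n$ and $Cn\log n\le s\le k^2$, the worst-case number of products per eigenvector is: (i) $\sqrt\kappa$ if the eigenvectors may be delivered in any order; (ii) $\sqrt\kappa\,(k^2/s)^{1/4}$ if they are delivered in ascending order and may be read back for deflation, with each entry perturbed at the level of the tolerance; and (iii) $\sqrt\kappa\,(k^2/s)^{1/2}$ if they are delivered in ascending order and cannot be read back. The lower bounds are not restricted to Krylov methods.

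**Keywords:** symmetric eigenvalue problems, preconditioning, deflation, lower bounds, time-space trade-offs.

## 1 Introduction

This report concerns the storage needed to compute the $k$ leftmost eigenpairs of

$$Lx=\lambda x, \tag{1.1}$$

where $L$ is a real symmetric positive-definite matrix of order $n$. The solver works by reverse communication: all it learns about $L$ and the preconditioner $K$ comes from the products that it requests. We number the eigenvalues $\lambda_j$ in ascending order and denote the unit eigenvectors by $x_j$. Norms are Euclidean or spectral, and $\kappa$ is a bound on the condition number of $KL$.

The code `HSL_EA19` of Ovtchinnikov & Reid (2010) iterates on more than $k$ vectors at once. Its authors expect an iteration count proportional to $\sqrt\kappa$ (their §4.2.1) and observe a nearly constant time per eigenpair (their §4.3.1). This sets a benchmark of about $k\sqrt\kappa$ products with storage of order $nk$. In their §4.5.2 they compare it with `JADAMILU` of Bollhöfer & Notay (2007), which finds and deflates eigenpairs successively. That code needs far less work space, but its time per eigenpair rises with $k$.

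We ask how far the storage of a block solver can be reduced before the number of products must rise. For separated eigenvalues, the answer depends on the order of delivery.

- In ascending order, $\mathcal O(n\log n+k^2)$ words suffice to meet the benchmark up to logarithmic factors. In the parameter range given in the abstract, the term $k^2$ is necessary up to such factors, and we find the price of going below it. Thus the $n\times k$ blocks can be dispensed with, but storage of the size of the Rayleigh-Ritz matrices cannot.
- If the order is free, $\mathcal O(n\log n)$ words suffice.

Our lower bounds require $k\ge\sqrt n$. They concern the computation of many eigenpairs, and do not apply to the problem sizes in the experiments just cited.

Simchowitz et al. (2018) proved that $k$ extreme eigenvectors require $k\log n/\sqrt{\rm gap}$ products, up to a constant, when $n$ is polynomially large in $k$ and the reciprocal gap. Related bounds are due to Braverman et al. (2020), Bakshi & Narayanan (2023) and Dereziński et al. (2026). These results allow unlimited storage, so they cannot distinguish the orders of delivery and cannot exceed $n$. Ours reach $n^{3/2}$ up to logarithms, and we know of no earlier superlinear bound for computing eigenvectors from products. Trade-offs with storage are known for matrix problems with entrywise access (Abrahamson 1991) and for non-smooth convex optimization (Marsden et al. 2022). Liu et al. (2025) compute eigenvectors in nearly linear space by inverse iteration.

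We follow Borodin & Cook (1982) in dividing a run into stages and guessing the contents of the storage at the start of each. As in Braverman et al. (2020), we use a random matrix whose unexplored part keeps the form of its distribution. The main new ingredients are a large-deviation bound for adaptive products with a random unitary matrix, and a way of finding such a matrix inside the same $L$ at every stage.

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They, and the constants in $\mathcal O(\cdot)$, are absolute in the lower bound and depend only on the tolerance exponent in the upper bound. We always assume that $n$ exceeds a sufficiently large constant of the same kind.

Section 2 defines the model and states the results. Section 3 proves the lower bound, and Section 4 describes algorithms that attain it. Three lemmas are proved in the appendix.

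## 2 Storage and the number of products

### 2.1 The problems

Let $\mathcal P(n,k,\kappa)$ be the set of pairs $(L,K)$ of real symmetric matrices of order $n$ such that

$$I\le L\le n^2I,\qquad \lambda_k\le2,\qquad \kappa^{-1}L^{-1}\le K\le L^{-1}, \tag{2.1}$$

$$\sqrt{\lambda_{j+1}-1}-\sqrt{\lambda_j-1}\ge\frac1{12k}\quad\text{whenever } j<n \text{ and } \lambda_j\le4. \tag{2.2}$$

Condition (2.2) holds for the shifted and scaled Weyl laws $\lambda_j=1+(j/k)^{2/D}$ in dimensions $D=1,2,3$.

### 2.2 The solvers

A word has $\lceil\log_2n\rceil$ bits. A solver has a state of $s$ words, initially fixed, and free access to a random string. At each step it chooses a vector $v$, requests $Lv$ or $Kv$, receives the exact product and updates its state. It may also *deliver* $v$ as an approximate eigenvector, so each delivery counts as one product. The choices and updates are arbitrary measurable functions, and only products are counted.

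A run is *successful* if it delivers exactly $k$ vectors $\tilde x_1,\dots,\tilde x_k$ which, up to signs and order, are within distance $\delta$ of $x_1,\dots,x_k$. We distinguish three modes and attach an exponent $\gamma$ to each.

| mode | order of delivery | access to delivered vectors | $\gamma$ |
|---|---|---|---|
| free | any | none | $0$ |
| locking | ascending | read only, not charged to $s$ | $1/2$ |
| ascending | ascending | none | $1$ |

In the locking mode, the solver reads back

$$\hat x_j=\tilde x_j+\delta\xi_j, \tag{2.3}$$

where the $\xi_j$ are independent standard Gaussian vectors, each drawn once. The perturbation prevents the solver from using the trailing digits of its outputs as uncharged work space. Our lower bound for this mode depends on it.

### 2.3 Summary of results

**Theorem 1** *Let $k\le n/6$, $10\le\kappa\le n^2$, $n\le s\le k^2$ and $0<\delta\le1/n$. Suppose that, in one of the three modes, a solver with $s$ words succeeds within $N$ products with probability at least $1/2$ on every problem in $\mathcal P(n,k,\kappa)$. Then*

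$$N\ge\frac{c\,k}{\log n}\,\min\left\{\sqrt\kappa\left(\frac k{\sqrt s}\right)^{\gamma},\ \frac n{\sqrt s}\right\}. \tag{2.4}$$

**Theorem 2** *Let $\delta=n^{-\alpha}$ for a fixed $\alpha\ge8$, and let $k\le n$, $1\le\kappa\le n^2$ and $s\ge Cn\log n$. In each mode there is a solver with $s$ words that succeeds with probability $1-\mathcal O(1/n)$ on every problem in $\mathcal P(n,k,\kappa)$, using*

$$N\le C\,k\sqrt\kappa\,\max\left\{1,\frac k{\sqrt s}\right\}^{\gamma}\log^3n \tag{2.5}$$

*products.*

Where both theorems apply, they agree within a factor $\mathcal O(\log^4n)$ provided the first term gives the minimum in (2.4). This is always so if $k\sqrt\kappa\le n$.

For example, let $k=\lfloor n/6\rfloor$, $\kappa=10$ and $s=\lceil Cn\log n\rceil$. Up to logarithms, the three modes need $n$, $n^{5/4}$ and $n^{3/2}$ products. If instead $\kappa=n$, even the free mode needs $n^{3/2}$, although $n$ products suffice with unlimited storage.

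## 3 The lower bound

### 3.1 An estimate for random unitary matrices

The circular orthogonal ensemble ${\rm COE}(d)$ is the unique probability law on symmetric unitary matrices of order $d$ that is invariant under $U\mapsto W^TUW$ for all unitary $W$. It is the law of $W^TW$ for a Haar unitary $W$. It is also the law of $W\,{\rm diag}(z_1,\dots,z_d)W^T$, where $W$ is Haar orthogonal and, independently, the arguments of the $z_j$ have density proportional to $\prod_{j<l}|z_j-z_l|$ (Dyson 1962).

The following lemma, proved in §A.1, says that $m$ eigenvectors from an arc of length $h$ cost about $m/h$ products, except with very small probability.

**Lemma 1** *Let $U\sim{\rm COE}(d)$. Let a deterministic procedure with unlimited storage choose $v_1,\dots,v_t\in\mathbb C^d$ adaptively, observing each $Uv_i$. Fix $|z_*|=1$ and $0<h\le1/2$, and suppose that*

$$1\le t\le\min\{d/4,\ m/(64h)\}.$$

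*Consider the event that $U$ has $m$ orthonormal eigenvectors, each within distance $h/8$ of ${\rm span}\{v_1,\dots,v_t\}$, whose eigenvalues are within distance $h$ of $z_*$. Its probability is at most $\exp(-cm^2d/t)$.*

### 3.2 The hard problems

For $1\le a\le2$ and $0\le\theta\le\pi$, put

$$\ell_a(\theta)=a+(\kappa-a)\sin^2(\theta/2).$$

Let $R=\sqrt{\kappa-1}\ge3$ and $\eta=2/(kR)$. Divide $[0,\pi]$ into $n$ *cells*: first $3k$ cells of length $\eta$, and then $n-3k$ equal cells covering $[6/R,\pi]$. Choose $\vartheta_j$ uniformly in the middle half of the $j$-th cell, independently for each $j$. Set

$$\lambda_j=\ell_1(\vartheta_j),\qquad L=\sum_j\lambda_jx_jx_j^T,\qquad K=I/\kappa,$$

where $[x_1,\dots,x_n]$ is an independent Haar orthogonal matrix.

Since $\sqrt{\lambda_j-1}=R\sin(\vartheta_j/2)$, we have $\lambda_k\le2$, and (2.1) follows. Since $R\sin(3/R)\ge3\sin1>2.5$, the inequality $\lambda_j\le4$ implies $j<3k$. For such $j$, the difference in (2.2) is at least $(R\eta/4)\cos1>1/(4k)$. Hence $(L,K)\in\mathcal P(n,k,\kappa)$.

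### 3.3 The unitary matrix belonging to a stage

Put

$$m=\lfloor\sqrt s\rfloor,\quad \rho=\min\left\{\sqrt\kappa\Big(\frac km\Big)^\gamma,\frac nm\right\},\quad d=\Big\lfloor\frac{m\rho}{10}\Big\rfloor,\quad h=\frac5\rho. \tag{3.1}$$

It suffices to prove $N\ge ck\rho/\log n$. As $N\ge k$, we may assume $\rho\ge\log n$. Then

$$n\le s\le4m^2,\qquad 2m<d\le\tfrac1{10}\min\{n,k\sqrt\kappa\},\qquad 8\delta\le h\le\tfrac12, \tag{3.2}$$

and every cell has length between $n^{-2}$ and $1/d$.

A successful run contains $\lfloor k/m\rfloor$ consecutive *stages*, each ending with its $m$-th delivery. Fix a stage and a possible set $\mathcal I\subset\{1,\dots,k\}$ of the $m$ indices delivered in it. There is only one such set unless the mode is free.

In the locking mode, let $i_0$ be the number of earlier deliveries. In the other modes let $i_0=0$. Put $a=\ell_1(i_0\eta)$, and for $j>i_0$ define $\theta_j\in(0,\pi)$ by $\ell_a(\theta_j)=\lambda_j$.

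The angles $\theta_j$, $j\in\mathcal I$, lie in a non-random interval of length at most $h$. This is where the three exponents arise.

- In the free mode, they lie in $[0,2/R]$.
- In the ascending mode, they lie in $m$ adjacent cells, of total length $2m/(kR)$.
- In the locking mode, $\lambda_j-a\le2m/k$, and so $\theta_j\le5\sqrt{m/(k\kappa)}$.

The next lemma, proved in §A.2, completes these angles to a spectrum that is not too unlikely for the COE.

**Lemma 2** *There are a non-random set $\mathcal J$ with $\mathcal I\subset\mathcal J\subset\{i_0+1,\dots,n\}$ and $|\mathcal J|=d$, and non-random signs $\sigma_j$, equal to $1$ on $\mathcal I$, with the following property. If $W$ is an independent Haar orthogonal matrix of order $d$, then the law of*

$$U=W\,{\rm diag}(e^{\mathrm i\sigma_j\theta_j})_{j\in\mathcal J}\,W^T$$

*has density at most $\exp(Cm^2\log n)$ with respect to ${\rm COE}(d)$.*

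Put $V=[x_j]_{j\in\mathcal J}W^T$, and let $\mathcal G$ consist of $V$ and the eigenpairs with indices outside $\mathcal J$. By the invariance of Haar measure and the independence of the eigenvalues, $\mathcal G$ is independent of $U$. Moreover,

$$L=\sum_{j\notin\mathcal J}\lambda_jx_jx_j^T+V\left(\frac{\kappa+a}2I-\frac{\kappa-a}2\,{\rm Re}\,U\right)V^T. \tag{3.3}$$

Given $\mathcal G$, a step of the solver with the real vector $v$ can therefore be simulated by one product of $U$ with $V^Tv$. We make this product even when the solver requests $Kv$. If $v$ is within $\delta$ of $\pm x_j$ for some $j\in\mathcal I$, then $V^Tv$ is within $\delta$ of the eigenvector $\pm V^Tx_j$ of $U$.

### 3.4 Proof of Theorem 1

Let $t=\lfloor c_0d/\log n\rfloor$, where $c_0\le1/32$ is a small constant. Then $t$ satisfies the conditions of Lemma 1. Let $E$ be the event that the run is successful and the chosen stage has at most $t$ steps.

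First consider the two modes without read-back. Fix a set $\mathcal I$ and a state, and start the solver from that state for $t$ steps. Once $\mathcal G$ and the random string are fixed, (3.3) makes this a deterministic procedure with $t$ products with $U$. By Lemmas 1 and 2, it delivers approximations to all $x_j$, $j\in\mathcal I$, with probability at most

$$\exp(Cm^2\log n-cm^2d/t).$$

There are at most $2^{s\lceil\log_2n\rceil}k^m\le\exp(Cm^2\log n)$ choices of the state and the set. For $c_0$ small enough, a union bound gives

$$\mathbb P(E)\le n^{-8m^2}\le n^{-2n}. \tag{3.4}$$

In the locking mode, the vectors $\hat x_1,\dots,\hat x_{i_0}$ may carry information about $U$. Let $\chi$ be the density of $N(0,\delta^2I)$. Define a second experiment $\mathbb P'$ in which, for $j\le i_0$, the vector $\hat x_j$ is instead drawn independently from the density

$$\chi_j(y)=\tfrac12\chi(y-x_j)+\tfrac12\chi(y+x_j).$$

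These vectors now depend only on $\mathcal G$ and independent noise. Vectors locked during the stage are formed from the solver's own outputs and independent noise. Fixing all this noise as well, we obtain (3.4) for $\mathbb P'$.

Let $\Lambda_j=\chi(\hat x_j-\tilde x_j)/\chi_j(\hat x_j)$ if the $j$-th delivery occurs and is correct, and let $\Lambda_j=0$ otherwise. Conditionally on $L$ and the past, a Gaussian integral gives

$$\mathbb E'\Lambda_j^2\le2\exp\big(\min_\pm\|\tilde x_j\pm x_j\|^2/\delta^2\big)\le2e$$

for a correct delivery. By the Cauchy-Schwarz inequality,

$$\mathbb P(E)=\mathbb E'\Big[1_E\prod_{j\le i_0}\Lambda_j\Big]\le(2e)^{k/2}\,\mathbb P'(E)^{1/2}\le(2e)^{k/2}n^{-n}.$$

In every mode, then, $\mathbb P(E)\le1/(4k)$. With probability at least $1/4$, the solver succeeds within $N$ products and every stage has more than $t$ steps. Hence

$$N\ge\lfloor k/m\rfloor(t+1)\ge ck\rho/\log n.$$

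**QED**

**Remark 1** *A nearly exact preconditioner does not remove the effect of the order. Take $\kappa=10$ in §3.2 and $0<\varepsilon\le1/2$, and replace $K$ by a polynomial in $L$ of degree $\mathcal O(\log(1/\varepsilon))$ such that $(1+\varepsilon)^{-1}L^{-1}\le K\le L^{-1}$. Each step is simulated by $\mathcal O(\log(1/\varepsilon))$ products with $U$. So the bound (2.4) for $\kappa=10$, divided by $C\log(1/\varepsilon)$, holds on $\mathcal P(n,k,1+\varepsilon)$.*

## 4 Algorithms that attain the bound

### 4.1 Filters and precision

We work with $T=L^{-1}$, whose eigenvalues are $\tau_j=\cos^2(\varphi_j/2)$ with $\varphi_j=2\arctan\sqrt{\lambda_j-1}$. The wanted angles lie in $[0,\pi/2]$. By (2.2),

$$|\varphi_j-\varphi_l|\ge\frac1{30k}\quad\text{and}\quad|\tau_j-\tau_l|\ge\frac c{k^2}\qquad\text{if }\varphi_j\le\frac{2\pi}3,\ l\ne j. \tag{4.1}$$

The following standard construction is recalled in §A.3.

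**Lemma 3** *Let $E\subset[0,\pi]$ be a finite union of intervals, $0<g\le\pi$ and $0<\epsilon<1/2$. There is a polynomial $f$ in $\cos\varphi$ of degree $\mathcal O(g^{-1}\log(4/(g\epsilon)))$ such that $0\le f\le1$ on $[0,\pi]$, $f\ge1-\epsilon$ on $E$, and $f\le\epsilon$ at distance at least $g$ from $E$.*

We call $E$ the pass set and $g$ the transition width. Since $\cos\varphi=2\tau-1$, such a filter is a polynomial in $T$. We take $\epsilon=n^{-C}$, with $C$ sufficiently large in terms of $\alpha$.

A product with $T$ is computed by preconditioned Chebyshev iteration. It takes $\mathcal O(\sqrt\kappa\log n)$ products with $L$ and $K$ to reach any fixed inverse-polynomial accuracy. Filters are applied by the Chebyshev recurrence. Both processes store $\mathcal O(1)$ vectors.

Both also amplify local errors by at most a power of $n$. Indeed, for a symmetric matrix with spectrum in $[-1,1]$, the recurrence propagates an error by a Chebyshev polynomial of the second kind, and $KL$ is symmetrized by $L^{1/2}$, whose condition number is at most $n$. Thus $\mathcal O(1)$ words per number make all these errors smaller than $\epsilon^2$. The tests below have room for such errors, and we do not mention them again.

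### 4.2 The free mode

The idea is to split the spectrum into interleaved combs, as in the fast Fourier transform (Cooley & Tukey 1965) and in cascaded filter design (Neuvo et al. 1984). Each split doubles the number of vectors and halves the degree needed for the next split.

Let $q$ be the least integer for which $\Delta=\pi/2^q<1/(90k)$. For $2\le l\le q$ and $0\le r<2^l$, put

$$E_{l,r}=\bigcup\big\{[i\Delta,(i+1)\Delta]:\ 0\le i<2^q,\ i\equiv r\ ({\rm mod}\ 2^l)\big\}.$$

These sets form four binary trees under inclusion. Let $f_{l,r}$ be a filter with pass set $E_{l,r}$ and transition width $2^{l-2}\Delta$.

1. Draw and store a standard Gaussian vector $v$.
2. Traverse the trees depth first. The vector at node $(l,r)$ is $f_{l,r}$ applied to the vector at its parent, or to $v$ if $l=2$.
3. Accept a leaf if $E_{q,r}\subset[0,\pi/2]$ and its vector has norm at least $n^{-2}/2$. Record its Rayleigh quotient for $T$.
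4. Use the records to select one accepted leaf for each of the $k$ leftmost eigenvalues. Repeat the traversal and deliver the normalized vectors of those leaves.

To justify this procedure, let $F_{l,r}$ be the product of the filters on the path to $(l,r)$. It is at least $1-l\epsilon$ on $E_{l,r}$. We claim that it is at most $\epsilon$ at every point at distance at least $\Delta$ from $E_{l,r}$.

This is clear for $l=2$. Let $l\ge3$. If the point is also at distance at least $\Delta$ from the sibling set, the claim for the parent applies. Otherwise its distance from $E_{l,r}$ is at least $(2^{l-1}-2)\Delta\ge2^{l-2}\Delta$, and $f_{l,r}\le\epsilon$ there.

With probability $1-\mathcal O(1/n)$, we have $\|v\|\le n$ and $|x_j^Tv|\ge n^{-2}$ for all $j$. By (4.1), the $\Delta$-neighbourhood of a leaf in $[0,\pi/2]$ contains at most one $\varphi_j$. Hence each accepted vector, once normalized, is within $\mathcal O(\epsilon n^3)$ of an eigenvector, and each wanted eigenvector occurs. The gaps in (4.1) allow duplicates to be recognized in step 4.

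Level $l$ has $2^l$ filters of degree $\mathcal O(2^{-l}k\log n)$, so the total is $\mathcal O(k\log^2n)$ products with $T$. The storage is $\mathcal O(q)$ vectors and $\mathcal O(k)$ numbers. This proves Theorem 2 for the free mode.

### 4.3 A block that is not stored

The other modes use a block of vectors of which only the Gram matrices are kept, as in filter diagonalization (Wall & Neuhauser 1995; see also Lin 2017). Vectors are selected by their residuals, in the spirit of Jia (1997).

Let $A$ be symmetric with $\|A\|\le2$, and let $F=f(A)$, where $0\le f\le1$ on the spectrum. Suppose that at most $w$ eigenvalues have $f>\epsilon$, and that these are simple and at distance at least $c/k^2$ from all other eigenvalues. Let the columns of $X_f$ be their eigenvectors.

1. Take a fresh $n\times p$ matrix $\Omega$ of random signs, with $p=\lceil C(w+\log n)\rceil$. Regenerate its entries whenever they are needed.
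2. Compute and store $S_i=\Omega^TFA^iF\Omega$ for $i=0,1,2$, one column at a time.
3. Call a pair $(\tau,z)$ *admissible* if
$$\|z\|\le3,\qquad\|F\Omega z\|\ge\tfrac12,\qquad\|(A-\tau I)F\Omega z\|\le\sqrt\epsilon.$$
These conditions can be checked from the $S_i$ alone. List one pair from each cluster of admissible values of $\tau$.
4. When a listed eigenvector is required, form $F\Omega z$ and normalize it.

The rows of $\Omega^TX_f$ are independent, isotropic and sub-Gaussian. Its least singular value is therefore at least $\sqrt p-C(\sqrt w+u)$ with probability at least $1-2e^{-u^2}$ (Vershynin 2018, Theorem 4.6.1). In particular, it is at least $1$ with probability at least $1-n^{-3}$.

On this event, let $(\tau,x)$ be an eigenpair with $f(\tau)\ge1/2$. There is a $z$ with $\|z\|\le2$ and $X_f^T\Omega z=X_f^Tx/f(\tau)$. Then $\|F\Omega z-x\|\le2\epsilon\|\Omega\|=\mathcal O(\epsilon n)$, so $(\tau,z)$ is admissible.

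Conversely, for an admissible pair, $F\Omega z$ is within $\mathcal O(\epsilon n)$ of the range of $X_f$. Hence $\tau$ is within $4\sqrt\epsilon$ of one of the eigenvalues with $f>\epsilon$, and the normalized vector is within $\mathcal O(k^2\sqrt\epsilon)$ of its eigenvector, up to sign.

The list thus contains every eigenvalue with $f\ge1/2$ and nothing spurious. The cost is $\mathcal O(p)$ applications of $F$ and $A$, and the storage is $\mathcal O(n+p^2)$ words.

### 4.4 The ascending mode

Put $b=\min\{k,\lfloor c\sqrt s\rfloor\}$ and $g=b/(8k)$. In round $l=0,1,\dots$, apply §4.3 with $A=T$, pass set $[lg,(l+2)g]$ and transition width $g$. Deliver, in ascending order, the listed eigenvectors not yet delivered whose computed angles are at most $(l+3/2)g$. Stop after $k$ deliveries.

By induction, before round $l\ge1$ the delivered vectors form an initial segment of the eigenvectors that includes every $x_j$ with

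$$\varphi_j\le(l+\tfrac14)g. \tag{4.2}$$

Every round that is executed therefore has $lg\le\pi/2$ and $(l+3)g<2\pi/3$. By (4.1), the assumptions of §4.3 hold with $w=\mathcal O(b)$.

There are $\mathcal O(k/b)$ rounds, each with $\mathcal O(b+\log n)$ filter applications of degree $\mathcal O((k/b)\log n)$. This gives (2.5) with $\gamma=1$. The storage is $\mathcal O(n+b^2)$ words, which is at most $s$ if $c$ is small enough.

### 4.5 The locking mode

We use the same rounds, but deflate so that the current window lies at the end of the spectrum.

At the start of a round, let $\hat X$ hold the locked vectors and $X$ the corresponding exact eigenvectors, with matching signs. Let the diagonal matrix $D$ hold the computed eigenvalues of $T$, which by induction are accurate to $\delta$. Put $\beta=\delta\sqrt n$. Except with exponentially small probability, $\|[\xi_1,\dots,\xi_k]\|\le3\sqrt n$, and then

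$$\|\hat X-X\|=\mathcal O(\beta),\qquad\|T\hat X-\hat XD\|=\mathcal O(\beta).$$

We take $A=T-\hat XD\hat X^T$. Its eigenvalues are within $\mathcal O(\beta)=o(k^{-2})$ of zero and of the undelivered $\tau_j$. By (4.2), they lie in $[-1,\tau^{(l)}]$, where $\tau^{(l)}=\cos^2(lg/2)$.

Parametrize this interval by $1+\tau=(1+\tau^{(l)})\cos^2(\psi/2)$, and let $\psi_r$ correspond to $\tau^{(l+r)}$. Then

$$\sin^2\frac{\psi_r}2=\frac{\tau^{(l)}-\tau^{(l+r)}}{1+\tau^{(l)}}.$$

For $r=0,1,2$, the difference $\tau^{(l+r)}-\tau^{(l+r+1)}$ lies between two positive multiples of $(l+1)g^2$. Hence $\psi_3-\psi_2\ge cg\sqrt{l+1}$.

We apply §4.3 with a filter in the variable $\psi$ that has pass set $[0,\psi_2]$ and transition width $\psi_3-\psi_2$. Again $w=\mathcal O(b)$. The number of products with $T$ over all rounds is at most

$$C(b+\log n)\sum_{0\le l\le\pi/(2g)}\frac{\log n}{g\sqrt{l+1}}=\mathcal O\big(k\sqrt{k/b}\,\log^2n\big).$$

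It remains to remove the error caused by (2.3). Let $(\hat\tau,u)$ be the unit eigenpair of $A$ near $(\tau_j,x_j)$, and put $z=D\hat X^Tu$. By (4.1), both $\|u-x_j\|$ and $\|z\|$ are $\mathcal O(k^2\beta)$. Form

$$y=u-\hat X(D-\hat\tau I)^{-1}z.$$

Since $(T-\hat\tau I)u=\hat Xz$, we have

$$(T-\hat\tau I)y=-(T\hat X-\hat XD)(D-\hat\tau I)^{-1}z.$$

This residual has norm $\mathcal O(k^4\beta^2)$, and $\|y\|=1+o(1)$. By (4.1), the errors in $\hat\tau$ and $y/\|y\|$ are $\mathcal O(k^6\beta^2)=\mathcal O(n^7\delta^2)$, which is at most $\delta/2$ because $\delta\le n^{-8}$. For $\epsilon$ small enough, the error from §4.3 adds at most $\delta/2$.

We deliver $y/\|y\|$ and record $\hat\tau$ for later rounds. This completes the induction and the proof of Theorem 2. **QED**

## A Auxiliary results

### A.1 Section 3.1

The proof of Lemma 1 follows the trace of the resolvent of the known part of $U$. We show that it is a martingale with small increments, and that finding the eigenvectors makes it large. Exposing a circular ensemble step by step is familiar from Killip & Nenciu (2004) and Bourgade et al. (2008). Here the directions are chosen adaptively.

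**The known part.** Let $\mathcal K_i$ be the complex span of $v_1,\overline{Uv_1},\dots,v_i,\overline{Uv_i}$, and let $Q_i$ be the orthogonal projector onto it. Since $U\overline{Uv}=\bar v$, the action of $U$ on $\mathcal K_i$ is known after $i$ steps, and $U\mathcal K_i=\overline{\mathcal K_i}$.

We prove the lemma with $\mathcal K_t$ in place of the span of the $v_i$. We may then assume that $v_{i+1}$ is a unit vector orthogonal to $\mathcal K_i$. As a function of the history, choose $Y$ whose columns are an orthonormal basis of $\mathcal K_i^\perp$, the first being $v_{i+1}$. Then $UY=\bar Y\tilde U$, where $\tilde U=Y^TUY$.

We claim that, given the history, $\tilde U\sim{\rm COE}(p)$ with $p=d-2i$. Assume this at step $i$. Let $e$ be the first coordinate vector and write

$$\overline{\tilde Ue}=\bar\omega e+\sqrt{1-|\omega|^2}\,u,\qquad\omega=e^T\tilde Ue,\quad u\perp e,\quad\|u\|=1.$$

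Here $|\omega|<1$ almost surely. For a unitary $W$ fixing $e$, the map $\tilde U\mapsto W^T\tilde UW$ preserves $\omega$ and replaces $u$ by $W^*u$. Hence $u$ is uniform on the unit sphere of $e^\perp$. Given $(\omega,u)$, the law remains invariant under all unitary $W$ fixing $e$ and $u$. The remaining block is therefore ${\rm COE}(p-2)$, which proves the claim.

**The martingale.** For $|\zeta|<1$, put

$$U_i=UQ_i,\qquad G_i(\zeta)=(I-\zeta U_i)^{-1},\qquad M_i(\zeta)={\rm tr}\,G_i(\zeta)-d.$$

Multiplying $\tilde U$ by a unimodular number $w$ preserves its law and $\mathcal K_{i+1}$, and multiplies $U_{i+1}-U_i$ by $w$. The matrix $U_i+w(U_{i+1}-U_i)$ is a contraction for $|w|\le1$. The mean value property in $w$ now shows that $M_i(\zeta)$ is a martingale, with $M_0=0$.

**The increments.** Put $Z=[e,u]$ and $\Gamma=Z^T\tilde UZ$. Then $\Gamma$ is unitary, $\Gamma_{11}=\omega$, and $U_{i+1}-U_i=\bar Y\bar Z\Gamma Z^*Y^*$. Consequently

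$$\phi(\zeta):=\frac{\det(I-\zeta U_{i+1})}{\det(I-\zeta U_i)}=\det(I_2-H\Gamma),\qquad H=Z^*B\bar Z,\quad B=\zeta Y^*G_i\bar Y,$$

and $M_{i+1}-M_i=-\zeta\phi'/\phi$.

The matrix $B$ is determined by the history, and $\|B\|\le|\zeta|$. To see the latter, let $y=G_i\bar Yx$. The two terms in $y=\bar Yx+\zeta U_iy$ are orthogonal, so

$$\|Y^*y\|^2=\|y\|^2-\|Q_iy\|^2=\|x\|^2-(1-|\zeta|^2)\|Q_iy\|^2\le\|x\|^2.$$

Expanding the determinant gives

$$|\phi-1|\le|\omega|+2\big(|e^*B\bar u|+|u^*Be|+|u^*B\bar u|\big). \tag{A.1}$$

The variable $\omega$ has the law of $y^Ty$ for a uniform unit vector $y\in\mathbb C^p$. Thus each of the four variables on the right of (A.1) is a 2-Lipschitz function of a uniform vector on a sphere of dimension at least $cd$. Each has mean zero by phase invariance. By concentration on the sphere, each has $L^r$ norm at most $C\sqrt{r/d}$ for all $r\ge1$ (Vershynin 2018, Theorem 5.1.4 and Proposition 2.5.2).

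Both eigenvalues of $I_2-H\Gamma$ have positive real part. Hence the principal logarithm of $\phi$ is analytic in the unit disc, and $|{\rm Im}\log\phi|\le\pi|\phi-1|$.

Now fix $\zeta=(1-h)\bar z_*$. We recover $(\log\phi)'(\zeta)$ from the first Fourier coefficient of ${\rm Im}\log\phi$ on the circle of radius $h/2$ about $\zeta$, and obtain

$$|M_{i+1}-M_i|\le\frac2h\int_0^{2\pi}\big|\phi(\zeta+\tfrac h2e^{\mathrm i\psi})-1\big|\,d\psi.$$

By Minkowski's inequality, the conditional $L^r$ norm of the increment is at most $Ch^{-1}\sqrt{r/d}$. As its conditional mean is zero, the conditional expectation of $\exp(\mu\,{\rm Re}(M_{i+1}-M_i))$ is at most $\exp(C\mu^2/(h^2d))$ for all real $\mu$. Therefore

$$\mathbb P\big({\rm Re}\,M_t\ge m/(64h)\big)\le\exp(-cm^2d/t). \tag{A.2}$$

**The effect of finding eigenvectors.** Write $G=G_t(\zeta)$ and $Q=Q_t$. We have $\|G\|\le1/h$ and

$$\Pi:=G+G^*-I=G^*(I-|\zeta|^2Q)G\ge hG^*G.$$

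Since $G$ is the identity on $\mathcal K_t^\perp$,

$$2\,{\rm Re}\,M_t={\rm tr}\,\Pi-d={\rm tr}(Q\Pi Q)-2t.$$

Let $Ux=zx$ be one of the $m$ eigenpairs in the lemma, and put $y=Qx$. Then $\|y-x\|\le h/8$, $|1-\zeta z|\le2h$, and

$$(I-\zeta U_t)y=(1-\zeta z)y+\zeta(zI-U)(y-x).$$

Applying $G$ gives $15/16\le\|y\|\le2h\|Gy\|+1/4$. Hence $\|Gy\|\ge1/(4h)$ and $x^*Q\Pi Qx\ge1/(16h)$. Summing over the $m$ orthonormal eigenvectors, we find

$$2\,{\rm Re}\,M_t\ge\frac m{16h}-2t\ge\frac m{32h}.$$

The lemma follows from (A.2). **QED**

### A.2 Section 3.3

To prove Lemma 2, we select points that are almost equally spaced on the circle, with $2m$ exceptions. We have $\ell_a'(\theta)=\sqrt{(\lambda-a)(\kappa-\lambda)}$ at $\lambda=\ell_a(\theta)$. The change of variable $\ell_a(\theta)=\ell_1(\vartheta)$ therefore satisfies

$$\frac{d\vartheta}{d\theta}=\sqrt{\frac{\lambda-a}{\lambda-1}}\le1. \tag{A.3}$$

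Divide the range of $\theta$ into *slots* $[(l-1)\pi/d,l\pi/d]$, $l=1,\dots,d$. Call a slot good if its image in the variable $\vartheta$ contains a whole cell. The index of that cell necessarily exceeds $i_0$.

At most $m$ slots are not good. For $a=1$ all are good, since cells have length at most $1/d$. If $a>1$, the mode is locking and $d^2\le\kappa km/100$. There are three cases.

- A slot on which $\lambda\ge3$ is good, since by (A.3) its image has length at least $\pi/(\sqrt2d)>2/d$.
- A slot on which $\lambda\le3$ lies in $[0,\pi/3]$. Its length in the variable $\lambda$ is
$$(\kappa-a)\sin\frac{(2l-1)\pi}{2d}\,\sin\frac\pi{2d}\ge\frac{0.8\,\kappa l}{d^2}\ge\frac{80\,l}{km}.$$
The cells that meet it are among the first $3k$, and have length at most $6/k$ in that variable. So it is good if $l\ge m/4$.
- At most one slot is of neither kind.

Assign to each good slot the index of a cell that it contains. Keep $d-2m$ good slots whose indices are not in $\mathcal I$, and give the index of slot $l$ the sign $(-1)^l$. Form $\mathcal J$ from these indices, the set $\mathcal I$, and any $m$ further indices exceeding $i_0$. The last two groups receive the sign $1$.

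Let $z_j=e^{\mathrm i\sigma_j\theta_j}$. By (A.3) and the lower bound on the cell lengths, the $z_j$ are at mutual distance at least $n^{-3}$. Their arguments are independent, each with density at most $2n^2$.

The midpoints of the $d$ signed slots are equally spaced on the circle. Let $\nu$ be the counting measure of the $d-2m$ points $z_j$ from the kept slots and the midpoints of the other $2m$ signed slots. Then $\nu$ has one atom in each of $d$ equal arcs. The counting measure of all the $z_j$ is $\nu+\nu'$, where the signed measure $\nu'$ has total variation at most $4m$.

Put $\Phi(z,z')=\log\max\{|z-z'|,n^{-3}\}$. For fixed $z$ on the circle, this function has supremum norm and total variation $\mathcal O(\log n)$. Its mean is $\mathcal O(n^{-3})$, because $\log|z-z'|$ has mean zero. Comparing a Riemann sum with the integral gives

$$\Big|\int\Phi(z,z')\,d\nu(z')\Big|\le C\log n.$$

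The diagonal values of $\Phi$ are negative, so

$$\sum_{j\ne l}\log|z_j-z_l|\ge\iint\Phi\,d(\nu+\nu')\,d(\nu+\nu')\ge-C(d+m^2)\log n.$$

By Hadamard's inequality for the Vandermonde determinant, the normalizing constant of the COE angle density is at most $(2\pi)^dd^{d/2}$. The ratio of the two angle densities is therefore at most

$$(4\pi n^2)^d\,d^{d/2}\exp\big(C(d+m^2)\log n\big)\le\exp(Cm^2\log n),$$

by (3.2). Both matrix laws use an independent Haar orthogonal eigenvector matrix, so the same bound holds for them. **QED**

### A.3 Section 4.1

For Lemma 3, let $\mathcal T_r$ be the Chebyshev polynomial of degree $r$. The function

$$\mathcal T_r\big(\cos(\varphi/2)/\cos(g/4)\big)^2$$

is a non-negative polynomial of degree $r$ in $\cos\varphi$. It is at most $1$ for $g/2\le|\varphi|\le\pi$ and at least $e^{crg}/4$ for $|\varphi|\le g/4$. After normalization to unit integral, its mass outside $[-g/2,g/2]$ is at most $Cg^{-1}e^{-crg}$. This is at most $\epsilon$ for a degree of the stated size. Its convolution on the circle with the indicator of the $g/2$-neighbourhood of $E\cup(-E)$ is the required filter. **QED**
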